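\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jb}{\bar J}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title[Zeroth-order SGD selects minima of low rank]{Zeroth-order stochastic gradient descent\\ selects minima of low rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zeroth-order stochastic gradient descent trains a model from a single directional derivative of a mini-batch loss per step. On the basis of results for convex objectives and for linearized dynamics, its implicit bias has been attributed to the trace of the Hessian. We analyze this bias for non-convex least squares problems, with constant learning rate $\eta$ and any batch size $B$, and find a different quantity: roughly, the trace of the Hessian multiplied by $1+\mathrm{rank}/B$. Up to explicit error terms, a non-degenerate minimizer attracts the iterates if this quantity is below $2/\eta$, and any minimizer is almost surely avoided if it is above.

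For every smooth model with an output bias, a trajectory which stays bounded almost surely reaches zero loss in the limit and accumulates only where the Hessian has rank $O(1+B/\eta)$. We deduce that the algorithm recovers a narrow teacher network exactly, without a penalty term and from far fewer samples than parameters. If the norm of the parameters is held fixed, this occurs almost surely from every initialization of positive loss.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Zeroth-order methods replace the gradient of an objective function by its derivative in a random direction. They need no backward pass, which has made them attractive for fine-tuning large models and as a description of learning in the brain. When the model is overparametrized, many parameters fit the training data, and the quality of the result depends on which of them the algorithm chooses.

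We study this choice for zeroth-order stochastic gradient descent (ZO-SGD) on non-convex least squares problems. With learning rate $\eta$ and batch size $B$, we prove the following.
\begin{enumerate}
\item The stability of a minimizer is governed by a quantity $S\approx(1+k/B)\tr D^2L$, where $k$ is the rank of the Hessian $D^2L$. The transition occurs at $\eta S\approx 2$ (Theorem \ref{thm local}).
\item The learning rate bounds the rank at all limit points, whatever the width and depth of the model. For $B=1$, the bound is $k\leq 5+2/\eta$ (Corollary \ref{cor capacity}).
\item In two-layer networks, and in sums of deep branches or attention heads, every overfitting minimizer has high rank. For a range of learning rates, the true function is therefore the only possible limit (Theorems \ref{thm tanh} and \ref{thm modules}).
\end{enumerate}

The mechanism is geometric. The noise of ZO-SGD is nearly isotropic, and its variance is comparable to the loss. Suppose that $B=1$, that the gradients of the model at the data points have unit length, and that $u$ is the displacement from a manifold of minimizers of co-dimension $k$. Two effects compete:
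\begin{itemize}
\item The drift reduces $|u|^2$ by $4\eta L$ on average.
\item The noise acts in all $k$ normal directions and increases $|u|^2$ by about $2k\eta^2L$.
\end{itemize}
Both terms are multiples of $L$. Their balance thus depends on the number of non-zero eigenvalues of the Hessian, and not on how the trace is distributed among them. To make this a proof, we have to pass from second moments to trajectories, and we have to treat singular minimizers, near which the iterates could drift along the zero set.

Section \ref{sec setting} introduces the algorithm and the quantity $S$. The selection of minimizers is the subject of Section \ref{sec selection}, and its consequences for generalization are given in Section \ref{sec recovery}. Section \ref{sec conclusion} lists what remains open. The longer proofs are collected in the appendices.

\subsection{Context}

The algorithm is known as random search with a directional derivative oracle \cite{NS}, forward gradient descent \cite{Baydin} or weight perturbation \cite{WXS}. It is the limit of the two-point method used for language models in \cite{MeZO} as the finite difference radius tends to zero. For linear models, the admissible learning rate is known to decrease with the dimension of the task \cite{WXS,ZKM}. The role of the batch size under interpolation is studied in \cite{batch}.

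Two kinds of results on its implicit bias are available.
\begin{itemize}
\item For convex objective functions, the smoothing caused by a positive finite difference radius leads to minimizers with a small Hessian trace \cite{flat}.
\item The mean-square stability of the linearized dynamics is controlled by the trace, and full-batch training is observed to operate at this stability threshold \cite{eos}.
\end{itemize}
To our knowledge, it has remained open which minimizers the non-linear mini-batch algorithm selects in a non-convex landscape, and whether the selection helps generalization. A small trace does not guarantee the latter \cite{WLM}. For first-order SGD, stability criteria are developed in \cite{WME,MM}, and are linked to the non-linear dynamics at regular minimizers in \cite{CE}.

Dimension has appeared as a criterion in diffusion models of SGD. For isotropic noise proportional to the loss and a smooth manifold of minimizers, the existence of an invariant density depends on the co-dimension \cite{W2}, and an effective dimension enters the escape rates of \cite{Mori}. Langevin dynamics is pulled towards singular strata of the zero set \cite{Larsson}. These are the closest precursors of our rank bound. Our results concern a discrete algorithm with its own noise, and the rank bound needs neither a small learning rate nor any regularity of the zero set. To obtain convergence from every initialization, we use the argument of \cite{W1}: noise which scales with the loss turns a neighbourhood of a minimizer into a trap, and also carries the iterates there from any point of positive loss.

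Generalization with narrow teachers has been proved for interpolators which are drawn at random rather than trained, see \cite{Buzaglo} for classification and \cite{YII} for exact recovery in analytic models. Theorem \ref{thm tanh} gives a guarantee of the second kind for a training algorithm.

\subsection{Notation and conventions}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|u|_A^2=u\cdot Au$. The letter $\zeta$ denotes a standard Gaussian scalar. Probabilities refer to the randomness of the algorithm for fixed data. The constants $C_0,C_1,C_2,c_1,c_2$ are universal, while $C$ and $c$ may depend on the problem and change between lines.

\section{Zeroth-order SGD and the geometry of minimizers}\label{sec setting}

\subsection{The algorithm}

Let $h:\R^m\times\R^d\to\R$ be $C^\infty$ in the parameter $\theta\in\R^m$. Throughout, the model has an {\em output bias}, i.e.\ one coordinate $\beta$ of $\theta$ satisfies $\partial_\beta h\equiv1$. Given data $(x_i,y_i)_{i=1}^n$, we set
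\[
r_i(\theta)=h(\theta,x_i)-y_i,\qquad L(\theta)=\frac1{2n}\,|r(\theta)|^2 .
\]
We treat two parameter spaces at once. Either $\Theta=\R^m$ and $\Pi$ is the identity, or $\Theta$ is the sphere of radius $R$ and $\Pi(\theta)=R\theta/|\theta|$. In each step, we draw a batch $I_t$ of $B$ independent uniform indices and a direction $\xi_t\sim\mathcal N(0,I_m)$, independently of each other and of the past. ZO-SGD is the iteration
\begin{equation}\label{eq zo}
\theta_{t+1}=\Pi(\theta_t+\Delta_t),\qquad \Delta_t=-\eta\,(v_t\cdot\xi_t)\,\xi_t,\qquad v_t=\frac1B\sum_{i\in I_t}r_i(\theta_t)\,\nabla r_i(\theta_t).
\end{equation}
Only the directional derivative $v_t\cdot\xi_t$ of the batch loss has to be computed.

If $v\neq0$, the map $\xi\mapsto(v\cdot\xi)\xi$ has the two smooth inverses $y\mapsto\pm y/\sqrt{v\cdot y}$ on $\{v\cdot y>0\}$. Given a batch with $v_t\neq0$, the step $\Delta_t$ therefore has a density, which is positive on the half-space $\{\Delta: v_t\cdot\Delta<0\}$.

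\subsection{Rank and sharpness}

Let $Z=\{\theta\in\Theta:L(\theta)=0\}$. We call its elements {\em minimizers}. For $z\in Z$, define
\[
g_i=\nabla r_i(z),\qquad K=(g_i\cdot g_j)_{i,j},\qquad \gamma=\min_i|g_i|^2,\qquad\Gamma=\max_i|g_i|^2 .
\]
The output bias ensures that $\gamma\geq1$. Let $J=Dr(z)$ and $\Jb=D(r\circ\Pi)(z)$. On $\R^m$ the two matrices agree, and on the sphere $\Jb$ is $J$ composed with the projection onto the tangent space. The {\em rank} of $z$ is $k=\rk\Jb$, which is also the rank of the Hessian of $L$ on $\Theta$. We call $z$ {\em non-degenerate} if $Z$ contains a submanifold of $\Theta$ of co-dimension $k$ through $z$.

With the orthogonal projection $P$ of $\R^n$ onto $\ran\Jb$, we define the {\em batch sharpness}
\[
S=\tr(PK_B),\qquad\text{where}\quad K_B=\Big(1-\frac1B\Big)\frac Kn+\frac1B\diag K .
\]
Since $\sum_iP_{ii}=k$ and $\tr K\leq n\Gamma$, we have
\begin{equation}\label{eq S bounds}
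\frac{\gamma k}B\leq S\leq\Gamma\Big(1+\frac kB\Big),\qquad \|K_B\|\leq\Gamma .
\end{equation}

\begin{example}
For $\Theta=\R^m$, we have $D^2L(z)=J^TJ/n$ and
\[
S=\Big(1-\frac1B\Big)\tr D^2L(z)+\frac1B\sum_{i=1}^nP_{ii}\,|g_i|^2 .
\]
The trace weights each $|g_i|^2$ by $1/n$, whereas the second term weights it by the leverage score $P_{ii}$. If all $g_i$ have the same length, or if $k=n$, then $S=(1+\frac{k-1}B)\tr D^2L(z)$. The trace is thus the dominant term only for batches larger than the rank.
\end{example}

\subsection{The noise close to a minimizer}

Fix $z\in Z$ with $k\geq1$. The linearization of \eqref{eq zo} acts on residual vectors $r\in\R^n$ by the random matrix $\Phi$ given by
\begin{equation}\label{eq linear}
\Phi r=r-\eta\,(v\cdot\xi)\,\Jb\xi,\qquad v=\frac1B\sum_{i\in I}r_i\,g_i .
\end{equation}
Let $N=(\ker\Jb)^\perp$, with orthogonal projection $P_N$. If $r=\Jb u$ for $u\in N$, then $r_i=g_i\cdot u$ and
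\[
\Phi r=\Jb u',\qquad u'=u-\eta\,(v\cdot\xi)\,P_N\xi .
\]
Operators on $N$ are extended by zero to $N^\perp$. There is a norm in which drift and noise are multiples of the same quadratic form.

\begin{lemma}\label{lem norm}
Consider the positive definite operators $G=\Jb^T\Jb/n$ and $Q=\Jb^TK_B\Jb/n$ on $N$, and let $A=2\int_0^\infty e^{-tG}Qe^{-tG}\,dt$. Then $\gamma/B\leq A\leq\|K_B\|$ on $N$ and $\tr A=S$. For $u\in N$,
\begin{gather}
\E[u\cdot Av]=\E|v|^2=u\cdot Qu,\label{eq balance}\\
\E|u'|_A^2=|u|_A^2-\eta\,(2-\eta S)\;u\cdot Qu+2\eta^2\,\E|v|_A^2 .\label{eq mean square}
\end{gather}
\end{lemma}

\begin{proof}
The bounds follow from $(\gamma/B)\,G\leq Q\leq\|K_B\|\,G$, and $\tr A=\tr(G^{-1}Q)=\tr(PK_B)$. By the independence of the indices, $\E|v|^2=r\cdot K_Br/n=u\cdot Qu$. Since $P_N\E v=Gu$ and $AG+GA=2Q$, also $\E[u\cdot Av]=u\cdot Qu$. Finally, $\E_\xi[(v\cdot\xi)\xi]=v$ and $\E_\xi\big[(v\cdot\xi)^2|\xi|_A^2\big]=|v|^2\tr A+2|v|_A^2$.
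\end{proof}

\section{The selection of minimizers}\label{sec selection}

\subsection{Behavior close to a minimizer}

We say that $z\in Z$ is
\begin{itemize}
\item {\em attracting} if, for every neighbourhood $U$ of $z$, the probability that $\theta_t$ stays in $U$ and converges exponentially fast to a minimizer tends to $1$ as $\theta_0\to z$;
\item {\em repelling} if it has a neighbourhood $U$ such that, whenever $L(\theta_0)>0$,
\[
\P\big(L(\theta_t)\to0\text{ and }\theta_t\in U\text{ infinitely often}\big)=0 .
\]
\end{itemize}

\begin{theorem}\label{thm local}
There is a universal constant $C_0\geq10$ with the following property. Let $z\in Z$ and $\Lambda=\frac{\|K\|}n+\frac{\Gamma^2}{\gamma B}$, so that $\|K_B\|\leq\Lambda$.
\begin{enumerate}
\item If $z$ is non-degenerate and $\eta\,(S+2\|K_B\|)<2$, then $z$ is attracting.
\item If $C_0\eta\Lambda\leq1$ and $\eta\,(S-C_0\Lambda)\geq2$, then $z$ is repelling.
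\item If $k\geq C_0\max\{1,\frac B{\eta\gamma}\}$, or if $B=1$ and $k>5+\frac2{\eta\gamma}$, then $z$ is repelling.
\end{enumerate}
\end{theorem}

When $\Lambda\ll S$, the first two claims locate the transition at $\eta=\frac2S\big(1+O(\Lambda/S)\big)$. On $\R^m$, this is the case if the largest eigenvalue of the Hessian is small compared to its trace and $k\gg(\Gamma/\gamma)^2$. The third claim holds for all learning rates and requires no upper bound on the gradients. If $B=1$ and $\Gamma=\gamma$, non-degenerate minimizers are attracting for $k<\frac2{\eta\gamma}-2$, so the rank threshold is sharp up to an additive constant.

The proof is given in Appendices \ref{app linear} and \ref{app local}. Attraction follows from \eqref{eq mean square}. Growth of the second moment does not imply repulsion, since it may be caused by rare trajectories. We show instead that a {\em negative} moment decays. We then extend this growth to residuals outside $\ran\Jb$, which occur at degenerate minimizers. As the growth is exponential, the iterates cannot travel far before the loss has reached a fixed positive level.

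\subsection{Global behavior}

No assumption on the landscape away from $Z$ is needed.

\begin{theorem}\label{thm global}
Assume that $L(\theta_0)>0$.
\begin{enumerate}
\item Almost surely on the event $\{L(\theta_t)\to0\}$, no accumulation point of $(\theta_t)$ is repelling.
\item Let $\Theta=\R^m$. Almost surely, $(\theta_t)$ is unbounded or $L(\theta_t)\to0$. If an attracting minimizer exists, then $\theta_t$ converges with positive probability.
\item Let $\Theta$ be a sphere of radius $R>|r_1(0)|$. If an attracting minimizer exists, then $L(\theta_t)\to0$ almost surely.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app global}. A first consequence is that the learning rate limits the capacity of any architecture.

\begin{corollary}\label{cor capacity}
Let $\Theta=\R^m$. Set $k_\eta=5+2/\eta$ if $B=1$, and $k_\eta=C_0\max\{1,B/\eta\}$ otherwise.
\begin{enumerate}
\item If $L(\theta_0)>0$, then almost surely on the event that $(\theta_t)$ is bounded, every accumulation point is a minimizer of rank at most $k_\eta$.
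\item Fix the inputs, and let $Y$ be the set of label vectors $y\in\R^n$ for which some initialization of positive loss yields a bounded trajectory with positive probability. Then $Y$ has Hausdorff dimension at most $k_\eta$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from Theorems \ref{thm local}(3) and \ref{thm global}, since $\gamma\geq1$. Hence $Y$ lies in the image of $\{\rk Dr\leq k_\eta\}$ under the smooth map $\theta\mapsto(h(\theta,x_i))_i$. For a $C^\infty$-map, the image of the set where the rank is at most $k$ has Hausdorff dimension at most $k$ \cite[Theorem 3.4.3]{Federer}.
\end{proof}

\begin{remark}
In a network with a linear output layer, the activations of the last hidden layer are columns of $J$. In the limit, the representations of the training inputs therefore span at most $k_\eta$ dimensions. If $n>k_\eta$, then no bounded trajectory fits generic labels, however large the network is.
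\end{remark}

\section{Exact recovery of narrow teachers}\label{sec recovery}

In this section, the labels are $y_i=h_*(x_i)$ for a fixed teacher $h_*$. The results hold for Lebesgue-almost all inputs $x_1,\dots,x_n$ in the unit ball of $\R^d$, and hence almost surely under any distribution on the ball which has a density. Consider first the two-layer network
\[
h(\theta,x)=\beta+\sum_{j=1}^Ha_j\tanh(w_j\cdot\tilde x),\qquad\tilde x=(x,1),
\]
which has $m=H(d+2)+1$ parameters. We call inner weights $w_j$ {\em distinct} if no $w_j\cdot\tilde x$ is constant and $w_j\neq\pm w_l$ for $j\neq l$. By merging and deleting neurons, every network can be written in {\em reduced form}, with distinct inner weights and non-zero outer weights.

\begin{theorem}\label{thm tanh}
Let $h_*$ be any network in reduced form, with width $1\leq H_*<H$, parameters $\theta_*$ and outer weights $a_*$. Set
\[
k_*=H_*(d+1)+H+1,\qquad\Gamma_*=H_*+3+2|a_*|^2 .
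\]
Assume that
\begin{equation}\label{eq eta}
\eta<\frac{2B}{\Gamma_*(k_*+3B)},
\end{equation}
and that either $n\geq2d+6+2C_0B/\eta$, or $B=1$ and $n>2d+16+4/\eta$. Then the following holds for almost all inputs and every $\theta_0$ with $L(\theta_0)>0$.
\begin{enumerate}
\item If $\Theta$ is a sphere of radius $R>\sqrt{H_*+1}\,|\theta_*|$, then $h(\theta_t,\cdot)\to h_*$ locally uniformly, almost surely.
\item If $\Theta=\R^m$, then $(\theta_t)$ is bounded with positive probability, and almost surely on this event $h(\theta_t,\cdot)\to h_*$ locally uniformly.
\end{enumerate}
\end{theorem}

Thus $n=O\big(\Gamma_*(H_*d+H+B)\big)$ samples suffice, and the learning rate can be taken as a universal multiple of $B/n$, without knowledge of the teacher. For $B=1$, the sample size exceeds the threshold $k_*+1$ for random interpolators in \cite{YII} by a factor of about $2\Gamma_*$.

\begin{example}
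Let $d=H=1000$, $H_*=1$, $|a_*|\leq1$ and $B=1$. The theorem applies with $\eta=1.6\cdot10^{-4}$ and $n=30{,}000$. The student has more than $10^6$ parameters.
\end{example}

\begin{remark}
Neither the data nor the Hessian trace singles out the teacher in this regime. Let $\Theta=\R^m$ and $H\geq H_*+2H'$, where $H'(d+2)>n$. By invariance of domain, every small ball of reduced networks of width $H'$ without output bias contains two elements which agree on the data. They are different functions by Lemma \ref{lem independence}. Adding their difference to $h_*$ gives an overfitting minimizer. If the ball is close to the origin, the Hessian trace is arbitrarily close to that of the teacher. If the difference is instead multiplied by a large constant, the test error is arbitrarily large.
\end{remark}

A weaker bound holds when the neurons are replaced by general analytic modules, such as deep $\tanh$ networks or softmax attention heads.

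\begin{theorem}\label{thm modules}
Let $\phi:\R^{D-1}\times\R^d\to\R$ be real-analytic with $\phi(0,\cdot)=0$, and assume that the functions $\phi(w,\cdot)$ span a space of infinite dimension. Let $\Theta=\R^m$ with $m=HD+1$ and
\[
h(\theta,x)=\beta+\sum_{j=1}^Ha_j\,\phi(w_j,x).
\]
Let $h_*$ have the same form, with $1\leq H_*<H$ modules and parameters $\theta_*$ outside a certain null set. Set $k_*=H_*(D-1)+H+1$ and $\Gamma_*=1+\sup_{|x|\leq1}|\nabla_{\theta_*}h_*(x)|^2$. If \eqref{eq eta} holds and $n^2\geq8C_0\,mB/\eta$, then conclusion (2) of Theorem \ref{thm tanh} holds for almost all inputs and every $\theta_0$ with $L(\theta_0)>0$.
\end{theorem}

Here the sample size is of order $\sqrt{m\,\Gamma_*(k_*+B)}$.

\begin{proof}[Idea of the proofs]
If the superfluous outer weights vanish, the corresponding inner weights are free. This gives a non-degenerate minimizer of rank at most $k_*$, which is attracting by \eqref{eq eta}. An overfitting minimizer, on the other hand, has to use many modules to fit $n$ generic points. The gradients of a moderate number of these modules depend on too few parameters to become linearly dependent on the data. Such a minimizer has high rank and is repelling.
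\end{proof}

The details are given in Appendix \ref{app recovery}.

\section{Conclusion}\label{sec conclusion}

With mini-batches, the implicit bias of ZO-SGD depends on the rank of the Hessian as well as its trace. The rank jumps as soon as a network fits the data with the wrong function, even if the error is tiny. This is why the bias yields exact recovery. Our results leave several questions unanswered.
\begin{enumerate}
\item We do not bound the time needed to reach an attracting minimizer on the sphere, or the probability of staying bounded in $\R^m$. The proof relies on steps which are very unlikely in high dimension.
\item We use exact directional derivatives. With a fixed finite difference radius, minimizers are in general not fixed points, and convergence would have to be replaced by metastability. The same applies to noisy labels.
\item Theorem \ref{thm local} leaves a window around $\eta S=2$, and it does not decide attraction at degenerate minimizers.
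\item Corollary \ref{cor capacity} covers fully connected deep networks with smooth activations, but we have no useful lower bound on the rank of their overfitting minimizers.
\end{enumerate}

\appendix

\section{Growth of the linearized dynamics}\label{app linear}

We fix $z\in Z$ and use the notation of Section \ref{sec setting}. For $p\in\R$ and $q\geq p^2$, let
\[
\mathcal D=(1-p\zeta^2)^2+q\zeta^2,\qquad\Psi(p,q)=\E\,[1/\mathcal D].
\]
The Cauchy--Schwarz inequality, applied to $1=(1-p\zeta^2)\cdot1+(p\zeta)\cdot\zeta$, gives
\begin{equation}\label{eq D}
1/\mathcal D\leq1+\zeta^2 .
\end{equation}

\begin{lemma}\label{lem inverse}
Let $A$ be positive definite on $N$, let $\|A\|\leq b\leq\tr A-5\|A\|$, and let $u\in N$ with $|u|_A=1$. For a fixed batch, set $p=\eta\,u\cdot Av$ and $q=\eta^2b\,|v|^2$. Then $p^2\leq\eta^2\|A\||v|^2\leq q$ and
\[
\E_\xi|u'|_A^{-2}\leq\Psi(p,q).
\]
\end{lemma}

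\begin{proof}
The bound on $p$ follows from $|Au|^2\leq\|A\|$. Next, we claim that
\begin{equation}\label{eq gauss}
\E|X|^{-2}\leq\frac1{|\mu|^2+s}\qquad\text{if }X\sim\mathcal N(\mu,\Sigma)\text{ and }0<s\leq\tr\Sigma-4\|\Sigma\| .
\end{equation}
Let $X_t=\mu+\Sigma^{1/2}W_t$ for a Brownian motion $W$, and let $F_t=\eps+|X_t|^2+s(1-t)$ for $t\in[0,1]$. By It\^o's formula, the drift of $1/F_t$ is
\[
\frac{s-\tr\Sigma}{F_t^2}+\frac{4\,X_t\cdot\Sigma X_t}{F_t^3}\leq0 .
\]
So $1/F_t$ is a bounded supermartingale, and \eqref{eq gauss} follows as $\eps\to0$.

The lemma is trivial for $v=0$. Otherwise, let $\hat v=v/|v|$ and write $\xi=\zeta\hat v+\xi^\perp$, so that $(v\cdot\xi)\xi=\zeta^2v+\zeta|v|\xi^\perp$. Given $\zeta$, the vector $A^{1/2}u'$ is Gaussian with
\[
\mu=A^{1/2}(u-\eta\zeta^2v),\qquad\Sigma=\eta^2\zeta^2|v|^2\,A^{1/2}(I-\hat v\hat v^T)A^{1/2}.
\]
We have $|\mu|\geq|\mu\cdot A^{1/2}u|=|1-p\zeta^2|$ and $\tr\Sigma-4\|\Sigma\|\geq\eta^2\zeta^2|v|^2(\tr A-5\|A\|)\geq q\zeta^2$. Now apply \eqref{eq gauss}.
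\end{proof}

\begin{lemma}\label{lem expansion}
Under the hypotheses of Theorem \ref{thm local}(2) or (3), we have $k\geq6$, and there are $\kappa<1$ and a positive definite $A$ on $N$ such that
\begin{equation}\label{eq expansion}
\E|u'|_A^{-2}\leq\kappa\,|u|_A^{-2}\qquad\forall\ u\in N\setminus\{0\}.
\end{equation}
\end{lemma}

\begin{proof}
In case (2), the bound on $k$ follows from $C_0\Lambda<S\leq k\Lambda$. In case (3), it is immediate. By homogeneity and compactness, it suffices to bound $\E\Psi(p,q)$, for $|u|_A=1$, by $1$ minus a positive continuous function of $u$.

{\bf Case (2).} Take $A$ from Lemma \ref{lem norm} and $b=2/\eta+C_1\Lambda$, where $C_1\geq1$ is chosen below and $C_0\geq C_1+5$. Then $b$ is admissible in Lemma \ref{lem inverse} and $\eta b\leq3$.

Write $\mathcal D=1+X$ with $X=(q-2p)\zeta^2+p^2\zeta^4$. From $1/\mathcal D=1-X+X^2/\mathcal D$, \eqref{eq D} and $p^2\leq q$, we obtain
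\[
\Psi(p,q)\leq1+2p-q+C_2\,(p^2+q^2).
\]
Abbreviate $\omega=u\cdot Qu>0$. By \eqref{eq balance},
\[
\E p=\eta\omega,\qquad\E q=\eta^2b\,\omega,\qquad\E p^2\leq\eta^2\Lambda\omega .
\]
In particular $\omega\leq\Lambda$, since $(\E p)^2\leq\E p^2$. As $|u|^2\leq B/\gamma$, each of the $B$ independent summands of $v$ has squared length at most $\Gamma^2|u|^2/B^2\leq\Lambda$. Independent centered vectors satisfy $\E|\sum X_j|^4\leq3(\sum\E|X_j|^2)^2+\sum\E|X_j|^4$, so
\[
\E|v|^4\leq8|\E v|^4+8\,\E|v-\E v|^4\leq8\omega^2+8(3\omega^2+4\Lambda\omega)\leq64\Lambda\omega .
\]
Thus $\E q^2\leq576\,\eta^2\Lambda\omega$ and
\[
\E\Psi(p,q)\leq1-(C_1-577\,C_2)\,\eta^2\Lambda\omega .
\]
We choose $C_1=577\,C_2+1$.

{\bf Case (3) with $B=1$ and $k>5+2/(\eta\gamma)$.} Take $A=P_N$ and $b=k-5$. If the index $i$ is drawn, then $p=\eta r_i^2$ and $q\geq\eta b\gamma\,p$. Hence $\mathcal D\geq1+(\eta b\gamma-2)\,\eta r_i^2\zeta^2$. The claim follows since $\eta b\gamma>2$ and $r\neq0$.

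{\bf Case (3) with general $B$.} Again take $A=P_N$ and $b=k-5\geq k/2$. Now $p=\frac\eta B\sum_{i\in I}r_i^2\geq0$ and $q\geq bp^2$. Let $c_1=\E[\zeta^2/(2+\zeta^2)]\in(0,1)$.
\begin{itemize}
\item If $q\geq4p$, then $\mathcal D\geq1+q\zeta^2/2$, so $\Psi\leq1-c_1\min\{1,q\}$.
\item If $q<4p$, then $p<4/b$. By \eqref{eq D}, $1/\mathcal D-1\leq2p\zeta^2(1+\zeta^2)$, so $\Psi\leq1+8p$.
\end{itemize}
In both cases,
\begin{equation}\label{eq gain loss}
\Psi(p,q)\leq1-c_1\min\{1,q\}+12\min\{p,4/b\}.
\end{equation}

It remains to rule out cancellation within the batch $I=(i_1,\dots,i_B)$. We have $q=|\sum_jY_j|^2$ for the iid vectors $Y_j=\eta\sqrt b\,r_{i_j}g_{i_j}/B$. By \cite[Theorem 1]{MS}, iid vectors satisfy
\[
\P\Big(\Big|\sum_{j\leq l}Y_j\Big|>t\Big)\leq3\,\P\Big(\Big|\sum_{j\leq B}Y_j\Big|>\frac t{10}\Big)\qquad\text{for }l\leq B.
\]
Let $\epsilon_j$ be independent random signs. We apply the Paley--Zygmund inequality given the $Y_j$, and then split the sum according to the signs:
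\[
\P\Big(\sum|Y_j|^2>t\Big)\leq12\,\P\Big(\Big|\sum\epsilon_jY_j\Big|^2>\frac t2\Big)\leq72\,\P\Big(q>\frac t{800}\Big).
\]
Integration over $t\in(0,1)$ gives $\E\min\{1,q\}\geq c_2\,\E\min\{1,\sum|Y_j|^2\}$. By assumption, $\sum|Y_j|^2\geq\eta b\gamma p/B\geq C_0p/2$ and $b\geq C_0/2$. Therefore
\[
\E\min\{1,q\}\geq\frac{c_2C_0}8\;\E\min\{p,4/b\}.
\]
The last expectation is positive and continuous in $u$. If $c_1c_2C_0>96$, the claim follows from \eqref{eq gain loss}.
\end{proof}

\section{Proof of Theorem \ref{thm local}: Attraction and repulsion}\label{app local}

If $k=0$, only the first claim can apply, and it is trivial since $Z$ is then a neighbourhood of $z$. So let $k\geq1$, let $F=r\circ\Pi$, and let $\sigma$ be the smallest non-zero singular value of $\Jb$. Choose $\delta_0>0$ such that $\|DF-\Jb\|\leq\sigma/2$ on the ball of radius $2\delta_0$ around $z$ in $\R^m$. Write $U_\delta=\{\theta\in\Theta:|\theta-z|<\delta\}$.

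We start the chain in $U_{\delta_0}$ and {\em kill} it, i.e.\ send it to an absorbing state $\dagger$, as soon as $|\Delta_t|\geq\delta_0$ or $\theta_{t+1}\notin U_{\delta_0}$. If the chain is alive at time $t$, then
\begin{equation}\label{eq steps}
|\theta_{t+1}-\theta_t|\leq2|\Delta_t|\leq C\,|\xi_t|^2\,|r(\theta_t)| .
\end{equation}
If it survives the step, then also $|r(\theta_{t+1})|\leq C(1+|\xi_t|^2)\,|r(\theta_t)|$. Let $\Phi^{(t)}=\Phi_{t-1}\cdots\Phi_0$, where $\Phi_s$ is the matrix \eqref{eq linear} built from $(I_s,\xi_s)$.

\begin{lemma}\label{lem transfer}
\begin{enumerate}
\item Let $\theta_0^j\to z$ with $\theta_0^j\notin Z$ and $r(\theta_0^j)/|r(\theta^j_0)|\to\bar r$. Drive all chains by the same batches and directions. For each $t$, almost surely the $j$-th chain is alive at time $t$ for large $j$, and $r(\theta_t^j)/|r(\theta_0^j)|\to\Phi^{(t)}\bar r$.
\item Let $k\geq2$. For all $\theta_0\in U_{\delta_0}\setminus Z$, all unit vectors $\bar r$ and all $\eps\in(0,\frac12)$,
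\[
\P\big(\theta_1\neq\dagger,\ |r(\theta_1)|\leq\eps|r(\theta_0)|\big)\leq C\eps^{1/3},\qquad\P\big(|\Phi\bar r|\leq\eps\big)\leq C\eps^{1/3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows by induction from \eqref{eq steps}, the continuity of $\nabla r_i$, and the expansion $F(\theta+\Delta)-F(\theta)=\Jb\Delta+o(|\Delta|)$ as $(\theta,\Delta)\to(z,0)$.

For the second claim, fix the batch. The event is empty if $v_0=0$, so let $s=\eta|v_0|/|r(\theta_0)|>0$. Since $F$ is Lipschitz, the event requires $|\Delta_0|\geq c|r(\theta_0)|$. By Markov's inequality, its probability is at most $Cs$.

On the other hand, there is a unit vector $w\in N$ orthogonal to $v_0$. Condition on the component of $\xi_0$ orthogonal to $w$, which determines $\zeta=\xi_0\cdot v_0/|v_0|$. As $\xi_0\cdot w$ varies, $\theta_0+\Delta_0$ moves parallel to $w$ with speed $\eta|v_0||\zeta|$. Two points $y,y'$ on this line which lie in the ball of radius $2\delta_0$ satisfy $|F(y)-F(y')|\geq\sigma|y-y'|/2$. The event thus confines $\xi_0\cdot w$ to an interval of length $4\eps/(\sigma s|\zeta|)$. Its probability is at most
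\[
\E\min\Big\{1,\frac{C\eps}{s|\zeta|}\Big\}\leq C\sqrt{\eps/s}\;\E|\zeta|^{-1/2}.
\]
We conclude since $\min\{s,\sqrt{\eps/s}\}\leq\eps^{1/3}$. The same proof applies to $\Phi$, with an affine map in place of $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm local}(1)]
Near $z$, the set $\{Pr=0\}$ is a manifold of co-dimension $k$ in $\Theta$ which contains $Z$. By non-degeneracy, it coincides with $Z$ there. If $\theta'$ is a closest point to $\theta$ in $Z$, then $|\theta-\theta'|\leq C|Pr(\theta)|$ and $r(\theta)=\Jb(\theta-\theta')+o(|\theta-\theta'|)$. Hence
\begin{equation}\label{eq tangent}
|(I-P)r(\theta)|=o(|r(\theta)|)\qquad\text{as }\theta\to z .
\end{equation}
Take $A$ from Lemma \ref{lem norm}, and set $V(\theta)=|\Jb^+r(\theta)|_A$ and $V(\dagger)=0$, where $\Jb^+$ is the pseudo-inverse. Near $z$, $V$ is comparable to $|r|$.

By \eqref{eq balance}, \eqref{eq mean square} and the assumption on $\eta$, there is $\kappa'<1$ such that $\E|u'|_A\leq\kappa'|u|_A$ on $N$. Fix $\kappa\in(\kappa',1)$. For all small $\delta$, we have
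\[
\E V(\theta_1)\leq\kappa V(\theta_0)\qquad\forall\ \theta_0\in U_\delta .
\]
Otherwise, we could apply Lemma \ref{lem transfer}(1) to a sequence of counterexamples. Its limit $\bar r$ lies in $\ran\Jb$ by \eqref{eq tangent}, and dominated convergence gives a contradiction.

Now kill the chain also when it leaves $U_\delta$. Then $\E V(\theta_t)\leq\kappa^tV(\theta_0)$, and by \eqref{eq steps},
\[
\E\big[|\Delta_t|\,1_{\{\theta_t\neq\dagger\}}\big]\leq C\kappa^tV(\theta_0).
\]
A chain which starts in $U_{\delta/2}$ can only be killed if the sum of its $|\Delta_t|$ reaches $\delta/4$. This has probability at most $CV(\theta_0)/\delta$, which tends to zero as $\theta_0\to z$. If the chain survives, then $\sum_t\lambda^t(|\Delta_t|+V(\theta_t))<\infty$ almost surely for $1<\lambda<1/\kappa$. So it converges exponentially fast to a minimizer.
\end{proof}

For the rest of this section, assume the hypotheses of claim (2) or (3). At a degenerate minimizer, \eqref{eq tangent} is not available, so we need growth for all $r\in\R^n$. We use invariant measures on the set of directions, as in \cite{FK}.

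\begin{lemma}\label{lem all residuals}
There is $T\geq1$ such that $\E\log|\Phi^{(T)}r|\geq1$ for all unit vectors $r\in\R^n$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem transfer}(2) and the moment bounds on $\Phi$, the function $f(r)=\E\log|\Phi r|$ is continuous on the unit sphere, and $r\mapsto\Phi r/|\Phi r|$ defines a Feller chain. Suppose that for every $T$ the claim fails at some initial vector. Average the laws of the first $T$ states of the corresponding chain. The integral of $f$ against this average is less than $1/T$. A subsequential limit is an invariant probability measure $\nu$ with $\int f\,d\nu\leq0$.

{\bf Step 1.} We show that $\nu(\ran\Jb)=1$. The vector $e(r)=(I-P)r$ is preserved by $\Phi$, so $\ran\Jb$ and its complement are both invariant. Suppose that the complement has positive mass. Restrict $\nu$ to it, normalize, and push forward by $r\mapsto r/|e(r)|$. This yields a probability measure $\pi$ on $\R^n\setminus\{0\}$ which is invariant under $r\mapsto\Phi r$.

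Let $r,r'$ have law $\pi$ and be conditionally iid given the common value $e(r)=e(r')$. Both $\Phi^{(t)}r$ and $\Phi^{(t)}r'$ have law $\pi$, so the sequence $\Phi^{(t)}(r-r')$ is tight. But $r-r'\in\ran\Jb$, so by \eqref{eq expansion} this sequence tends to infinity in probability on $\{r\neq r'\}$. Hence $r=r'$ almost surely, i.e.\ under $\pi$ the vector $r$ is a function of $e(r)$. As $\Phi r$ has law $\pi$ and $e(\Phi r)=e(r)$, it follows that $\Phi r=r$ almost surely. This is impossible: if $r_i\neq0$, the batch $(i,\dots,i)$ has $v\neq0$, and then $\Phi r\neq r$ almost surely.

{\bf Step 2.} By \eqref{eq expansion} and Jensen's inequality, $\E\log|\Phi^{(t)}r|\geq ct-C$ for unit vectors $r\in\ran\Jb$. By invariance,
\[
t\int f\,d\nu=\int\E\log|\Phi^{(t)}r|\,d\nu(r)\geq ct-C .
\]
For large $t$, this contradicts $\int f\,d\nu\leq0$.
\end{proof}

We also recall a consequence of L\'evy's zero-one law.

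\begin{lemma}\label{lem levy}
Let $E$ be an event which is determined by the trajectory. Almost surely, if $\limsup_t\P(E\mid\theta_0,\dots,\theta_t)>0$, then $E$ occurs. In particular, if a set $U'$ is reached from every point of $U$ with probability at least $c>0$, then almost every trajectory which visits $U$ infinitely often also visits $U'$ infinitely often.
\end{lemma}

\begin{proof}
The conditional probabilities converge to $1_E$ almost surely. For the second claim, take $E=\{\theta_s\in U'\text{ for some }s\geq s_0\}$ for each $s_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm local}(2) and (3)]
Set $V=|r|$ on $U_{\delta_0}$ and $V(\dagger)=\sup_{U_{\delta_0}}|r|$.

{\bf Step 1: Drift.} Take $T$ from Lemma \ref{lem all residuals}. Since $\E\|\Phi^{(T)}\|<\infty$, there is $M\geq1$ such that $\E\log\min\{|\Phi^{(T)}r|,M\}\geq3/4$ for all unit vectors $r$. We claim that for some $\delta\in(0,\delta_0)$,
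\begin{equation}\label{eq drift}
\E\log\min\Big\{\frac{V(\theta_T)}{V(\theta_0)},M\Big\}\geq\frac12\qquad\forall\ \theta_0\in U_\delta\setminus Z .
\end{equation}
Killing does not decrease $V$. By Lemma \ref{lem transfer}(2), the negative parts of the $T$ increments of $\log V(\theta_t)$ thus have exponential tails, uniformly in $\theta_0$. If \eqref{eq drift} failed along a sequence $\theta_0^j\to z$, then Lemma \ref{lem transfer}(1) and Fatou's lemma would contradict the choice of $M$.

{\bf Step 2: Escape.} Let $\theta_0\in U_{\delta/2}\setminus Z$ and $\eps>0$. Write $V_j=V(\theta_{jT})$, and let $\tau$ be the first $j$ such that $V_j\geq\eps$ or $\theta_{jT}\notin U_\delta$. Before time $\tau$, the process $\log V_j$ has drift at least $1/2$. It is bounded from above, so $\tau<\infty$ almost surely. By \eqref{eq drift} and Jensen's inequality, on $\{j<\tau\}$ we have
\[
\E\big[\min\{V_{j+1},M\eps\}\mid\theta_0,\dots,\theta_{jT}\big]\geq e^{1/2}\,V_j\geq\min\{V_j,M\eps\}+\frac{V_j}2 .
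\]
Summing over $j$ gives $\E\sum_{j<\tau}V_j\leq2M\eps$. With \eqref{eq steps} and the bound stated after it, we obtain
\[
\E\sum_{t<\tau T}|\Delta_t|\,1_{\{\theta_t\neq\dagger\}}\leq C\eps,
\]
where $C$ is independent of $\theta_0$ and $\eps$. If $\theta_{\tau T}\notin U_\delta$, which includes the case of killing, this sum is at least $\delta/4$. Fix $\eps$ so small that this has probability at most $1/2$. Then the original chain reaches $\{|r|\geq\eps\}$ with probability at least $1/2$ from every point of $U_{\delta/2}\setminus Z$.

{\bf Step 3: Conclusion.} By Lemma \ref{lem levy}, almost surely on $\{L(\theta_t)\to0\}$ the set $U_{\delta/2}\setminus Z$ is visited only finitely often. For small $\delta$, the set $U_{\delta/2}\cap Z$ lies in the manifold $\{Pr=0\}$ and is null in $\Theta$. Each step of the chain either vanishes or has an absolutely continuous law. So a chain which starts outside $Z$ almost surely never enters $U_{\delta/2}\cap Z$.
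\end{proof}

\section{Proof of Theorem \ref{thm global}: Global behavior}\label{app global}

\begin{lemma}\label{lem reach}
Let $\Theta=\R^m$ or $R>|r_1(0)|$. If $U\subseteq\Theta$ is open and non-empty, then $\P(\theta_2\in U)$ is bounded away from zero for $\theta_0$ in any compact subset of $\Theta\setminus Z$.
\end{lemma}

\begin{proof}
The chain is Feller, so this probability is lower semi-continuous in $\theta_0$. It suffices to show that it is positive. Write $v^i=r_i\nabla r_i$ for the gradient of the batch $(i,\dots,i)$. From $\theta$, one step reaches every neighbourhood of $\Pi(y)$ with positive probability whenever $v^i(\theta)\cdot(y-\theta)<0$. Fix $w\in U$ and an index $i$ with $r_i(\theta_0)\neq0$. Let $e_\beta$ be the direction of the output bias, so that $v^i\cdot e_\beta=r_i$.

{\bf Euclidean space.} Let $\theta'=w+se_\beta$, where $|s|$ is large and $s\,r_i(\theta_0)<0$. Then $v^i(\theta_0)\cdot(\theta'-\theta_0)<0$, so the first step can end arbitrarily close to $\theta'$. Moreover,
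\[
v^1(\theta')\cdot(w-\theta')=-s\,(r_1(w)+s)<0 .
\]
This inequality persists near $\theta'$, so the second step can end in $U$.

{\bf Sphere.} If $\theta'\in\Theta$ and $v^i(\theta_0)\cdot\theta'<0$, we can take $y=s\theta'$ with large $s$. The support of $\theta_1$ thus contains a closed hemisphere, and hence one of the points $\theta'=\pm Re_\beta$. There,
\[
v^1(\theta')\cdot\theta'=\pm R\,(r_1(0)\pm R)>0 .
\]
From any point near $\theta'$, we can therefore take $y=sw$ with small $s>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm global}]
The set of repelling minimizers is covered by countably many of the neighbourhoods from the definition. This proves the first claim.

Let $\Theta=\R^m$. By Lemmas \ref{lem levy} and \ref{lem reach}, the following holds almost surely for every integer $j\geq1$: if $\{|\theta|\leq j,\ L\geq1/j\}$ is visited infinitely often, then so is $\{|\theta|>j\}$. Hence $L(\theta_t)\to0$ on almost every bounded trajectory.

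If an attracting minimizer exists, there is an open set $U$ from which the chain converges to a minimizer with probability at least $1/2$. By Lemma \ref{lem reach}, this completes the second claim. On the sphere, $\{L\geq1/j\}$ is compact, so the probability of $E=\{L(\theta_t)\to0\}$ is bounded from below on this set. By Lemma \ref{lem levy}, infinitely many visits to $\{L\geq1/j\}$ imply $E$ almost surely. They also exclude $E$, so they have probability zero for every $j$.
\end{proof}

\section{Proof of Theorems \ref{thm tanh} and \ref{thm modules}: Exact recovery}\label{app recovery}

The first lemma is a form of the identifiability results in \cite{Sontag,Amir}, and the second goes back to \cite{Fukumizu}. We include the short proofs.

\begin{lemma}\label{lem witness}
Let $\Omega$ be an analytic manifold of dimension less than $n$, and let $f:\Omega\times\R^d\to\R$ be analytic. For almost all $(x_1,\dots,x_n)$, every $\omega\in\Omega$ with $f(\omega,x_1)=\dots=f(\omega,x_n)=0$ satisfies $f(\omega,\cdot)\equiv0$.
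\end{lemma}

\begin{proof}
If $f(\omega,\cdot)\not\equiv0$ vanishes at $x_i$, it does so to finite order. Hence there are multi-indices $\alpha_i$ such that $\partial_x^{\alpha_i}f(\omega,x_i)=0$ and $\nabla_x\partial_x^{\alpha_i}f(\omega,x_i)\neq0$. For each of the countably many choices of $(\alpha_i)$, these conditions define a submanifold of $\Omega\times\R^{nd}$ of dimension $\dim\Omega+nd-n<nd$. Its projection to $\R^{nd}$ is a null set.
\end{proof}

If $\Omega$ is a sphere of coefficient vectors, we find in particular that $k\leq n$ fixed linearly independent analytic functions remain independent on almost every data set.

\begin{lemma}\label{lem independence}
For distinct $w_j$, the functions $1$, $\tanh(w_j\cdot\tilde x)$ and $\tilde x_l\tanh'(w_j\cdot\tilde x)$, where $1\leq l\leq d+1$, are linearly independent.
\end{lemma}

\begin{proof}
Suppose that $\alpha_0+\sum_j\big[\alpha_j\tanh(w_j\cdot\tilde x)+\ell_j(x)\tanh'(w_j\cdot\tilde x)\big]\equiv0$ with real affine functions $\ell_j$, and that $(\alpha_j,\ell_j)\neq0$ for some $j$. Among these indices, choose $j$ such that the linear part of $w_j\cdot\tilde x$ has maximal length. The identity extends meromorphically to $\mathbb C^d$. The hyperplane $E=\{w_j\cdot\tilde x=\mathrm i\pi/2\}$ is a pole of the $l$-th term only if $w_l$ is an odd multiple of $w_j$. By maximality and distinctness, all other terms are holomorphic at a generic point of $E$.

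The double pole along $E$ must therefore vanish, so $\ell_j$ is a complex multiple of $w_j\cdot\tilde x-\mathrm i\pi/2$. As $\ell_j$ is real, $\ell_j=0$. The simple pole then gives $\alpha_j=0$, a contradiction.
\end{proof}

Call $z\in\R^m$ {\em overfitting} if $r(z)=0$ and $h(z,\cdot)\not\equiv h_*$. For the two-layer network, we set $D=d+2$.

\begin{lemma}\label{lem rank}
Let $q=\lfloor\frac{n-1}{2D}\rfloor$. For almost all inputs, every overfitting $z$ satisfies $\rk J\geq qD$ in the setting of Theorem \ref{thm tanh}, and $\rk J\geq q(n-1)/H$ in the setting of Theorem \ref{thm modules}.
\end{lemma}

\begin{proof}
The columns of $J$ are the values on the data of the {\em tangent functions} $\partial_{\theta_l}h(z,\cdot)$. Each module has $D$ of them. Linear combinations of the tangent functions of $q$ modules form an analytic family with $2qD<n$ parameters, counting both weights and coefficients. By Lemma \ref{lem witness}, no non-zero function in this family vanishes on the data. Hence, for all $z$ at once, $\rk J$ is at least the dimension spanned by the tangent functions of any $q$ modules.

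{\bf Two-layer networks.} Apply Lemma \ref{lem witness} to the difference between a network of width $e$ and $h_*$, for each $e$ with $eD+1<n$. It follows that the reduced form of an overfitting $z$ has width at least $(n-1)/D\geq q$. So $z$ contains $q$ neurons with distinct inner weights and non-zero outer weights. Their $qD$ tangent functions are independent by Lemma \ref{lem independence}.

{\bf General modules.} We first show that the tangent functions of an overfitting $z$ span at least $n$ dimensions. The space $\R^m$ is covered by countably many analytic submanifolds, on each of which the restriction of $\theta\mapsto h(\theta,\cdot)$ has constant rank. This follows by induction on the dimension. Indeed, on a connected chart the rank is maximal outside the zero set of a non-zero analytic minor. As in the proof of Lemma \ref{lem witness}, this zero set is covered by countably many analytic hypersurfaces.

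On a piece of constant rank $\rho$, evaluation at $\rho$ suitable points is locally a submersion, and $h(\theta,\cdot)$ is constant along its fibres. The functions represented on the piece therefore belong to countably many analytic families with $\rho$ parameters. If $\rho<n$, the piece contains no overfitting point by Lemma \ref{lem witness}. This proves the assertion.

Disregarding the output bias, we can thus select $n-1$ independent tangent functions from the $H$ modules. In particular $q\leq H$. The $q$ modules which contribute most account for at least $q(n-1)/H$ of these functions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm tanh}]
By \eqref{eq eta}, we have $B/\eta>k_*$, and hence $n\geq k_*$.

{\bf Overfitting minimizers are repelling.} By Lemma \ref{lem rank}, their rank satisfies
\[
k\geq\rk J-1\geq qD-1\geq\frac n2-d-3 .
\]
Since $\gamma\geq1$, Theorem \ref{thm local}(3) applies under either assumption on $n$.

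{\bf An attracting minimizer exists.} We construct $z$ independently of the data. Copy the teacher into the output bias and the first $H_*$ neurons, and set $a_j=0$ for $j>H_*$. Choose the remaining inner weights such that $w_1,\dots,w_H$ are distinct and $\sum_{H_*<j<H}|w_j|^2\leq1/2$. On the sphere, we also arrange that $|z|=R$ by the choice of $w_H$, which is possible since $R>|\theta_*|$. As $|\tilde x_i|^2\leq2$,
\[
|g_i|^2\leq1+\sum_{j=1}^H\tanh^2(w_j\cdot\tilde x_i)+2|a_*|^2\leq\Gamma_* .
\]
Varying the $w_j$ with $j>H_*$ gives an affine space of co-dimension $k_*$ on which $r=0$. The other $k_*$ columns of $J$ are independent for almost all inputs by Lemmas \ref{lem witness} and \ref{lem independence}. The affine space is transversal to the sphere because $w_H\neq0$, and its directions lie in $\ker J$. For both choices of $\Theta$, the point $z$ is therefore non-degenerate of rank $k_*$. By \eqref{eq S bounds} and \eqref{eq eta},
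\begin{equation}\label{eq attracting}
\eta\,(S+2\|K_B\|)\leq\eta\,\Gamma_*\Big(3+\frac{k_*}B\Big)<2,
\end{equation}
so $z$ is attracting.

{\bf Conclusion.} On the sphere, $|r_1(0)|=|y_1|\leq\sqrt{H_*+1}\,|\theta_*|<R$. By Theorem \ref{thm global}, almost every bounded trajectory satisfies $L(\theta_t)\to0$ and has no overfitting accumulation point. All its accumulation points represent $h_*$, so $h(\theta_t,\cdot)\to h_*$ locally uniformly by compactness. Trajectories are always bounded on the sphere, and they are bounded with positive probability in $\R^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm modules}]
Since $\Gamma_*\geq2$, we have $B/\eta>k_*$. Together with $m\geq k_*\geq D$, this gives $n\geq4k_*\geq4D$. By Lemma \ref{lem rank}, overfitting minimizers have rank at least
\[
\frac n{4D}\cdot\frac n{2H}\geq\frac{n^2}{8m}\geq\frac{C_0B}\eta,
\]
so they are repelling.

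Let $\mathcal T$ be the span of the tangent functions of the teacher. For $\theta_*$ outside a null set, $\dim\mathcal T$ is maximal, and hence constant near $\theta_*$. The parameters of the narrow model which represent $h_*$ then form a manifold of co-dimension $\dim\mathcal T\leq H_*D+1$ near $\theta_*$.

By analyticity, the functions $\phi(w,\cdot)$ with $w$ in any neighbourhood of $0$ span a space of infinite dimension. We can therefore choose $w_j$ for $j>H_*$ such that the $\phi(w_j,\cdot)$ are linearly independent modulo $\mathcal T$ and $\sum_{j>H_*}\phi(w_j,x)^2\leq1$ for $|x|\leq1$. With $a_j=0$ for $j>H_*$, we obtain a minimizer $z$ with $\Gamma\leq\Gamma_*$. For almost all inputs, its rank is $\dim\mathcal T+H-H_*\leq k_*$. Letting the narrow parameters vary in the above manifold, and the new $w_j$ vary freely, gives a submanifold of $Z$ whose co-dimension equals this rank. So $z$ is non-degenerate, and it is attracting by \eqref{eq attracting}. We conclude as in the previous proof.
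\end{proof}

\end{document}
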